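# Beating the Laplacian: Communication Matrices for Node-based ADMM over Distributed Processing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Node-based ADMM methods, including the zeroth-order method DS-ADMM, keep one multiplier per node. They express consensus as $Qx=0$, where $Q$ is a square matrix supported on the network, and their network-dependent error is governed by the condition number of $Q$. The usual choice is a Laplacian. We ask whether a better choice exists on every network. Let $\chi$ be the best condition number among the weighted Laplacians of a connected graph with $n$ nodes. We prove that there is always a matrix, supported on the same links, with condition number $O(\chi^{3/4}\log^{5/2}n)$. If entries may join nodes an absolute constant number of hops apart, there is a symmetric matrix with condition number at most $5\sqrt\chi$. This order is optimal on every graph of bounded degree. One hop already attains it on even tori and on bounded-degree networks without adjacent branch nodes. The gain requires unusual matrices: semidefinite ones gain at most a constant factor on bounded-degree graphs, and translation-invariant ones cannot beat $\chi^{d/(d+1)}$ on $d$-dimensional tori.**

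## I. Introduction

Many distributed learning methods give each node its own copy of the decision variable and enforce agreement through linear constraints. The node-based ADMM of Makhdoumi and Ozdaglar [2] uses exactly one constraint per node. Its stochastic and zeroth-order extension, DS-ADMM [1], inherits this structure.

The constraints form an $n\times n$ matrix. Locality and correctness ask only that it respects the links and that its null space consists of the constant vectors. It need not be symmetric, and its signs are free. Nevertheless, Assumption 1 of [1] fixes it to be a row-scaled Laplacian.

A Laplacian is a second-order difference operator. The incidence matrix is a first-order operator, and its condition number is the square root of the Laplacian's. However, it has one row per link, so it fits into $n$ rows only if the graph has at most one cycle. Passing to a spanning tree, as in the optional first step of DS-ADMM, does not solve the problem, because a tree's incidence matrix has condition number $\Omega(\sqrt n)$. This leads to our question.

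*With only one constraint per node, can every network be given a better-conditioned matrix than its Laplacian, and by how much?*

| Networks | Hops | Condition number |
|---|---|---|
| All, best weighted Laplacian | 1 | $\chi$ |
| All (Theorem 2) | 1 | $O(\chi^{3/4}\log^{5/2}n)$ |
| All (Theorem 3) | $O(1)$ | $\le5\sqrt\chi$ |
| Two families (Theorems 4, 5) | 1 | $O(\sqrt\chi)$ |
| Bounded degree, any matrix (Proposition 1) | $O(1)$ | $\Omega(\sqrt\chi)$ |

TABLE I: Condition numbers of square communication matrices.

Table I lists our answers. The main points are as follows:

- A polynomial improvement is possible on every graph for which $\chi$ exceeds a fixed power of $\log n$. It needs no additional links, multipliers or messages.
- With a bounded number of hops, the best condition number is $\Theta(\sqrt\chi)$ on every bounded-degree graph.
- The network term in the rate of DS-ADMM falls from $\chi/T$ to $\tilde O(\chi^{3/4}/T)$ and $O(\sqrt\chi/T)$, respectively.

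We do not determine the best exponent for exactly one hop on general graphs. It lies in $[1/2,3/4]$.

Section II states the problem and Section III describes the designs. Section IV relates the convergence rate to the condition number. Section V gives the main results, Section VI treats two examples, and Section VII concludes.

### A. Related Works

The rates in [2] are expressed through spectral quantities of the chosen matrix. Weights and scalings are optimized in [6], [7], [8]. On bounded-degree graphs, Proposition 1 shows that no semidefinite choice changes the order of the condition number.

Dependence on $\sqrt\chi$ is known for methods that use one constraint per link or an implicit square root of the Laplacian [3], [4], [5]. We do not improve the oracle complexity of those methods. Our subject is what a local square matrix can achieve. A Chebyshev polynomial in the Laplacian is such a matrix, but with $r$ hops it only reaches order $\chi/r^2$.

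Lifted Markov chains [9] obtain speedups by adding states. Closest to our question is Chatterjee's study [10] of singular values of nonreversible generators. It shows that an irrational drift improves on the Laplacian on a two-dimensional torus. We know of no earlier polynomial improvement for arbitrary graphs.

Our proofs use several existing ideas. The duality between spectral gaps and flows of small $\ell_2$ congestion comes from Biswal, Lee and Rao [11]. Korhonen and Lokshtanov [12] extract minors by sampling paths from such flows. The two-by-two blocks in Theorem 3 are Björck's scaled augmented system [13], and we sparsify by repeated halving with the theorem of Marcus, Spielman and Srivastava [15]. The sign pattern used on tori is that of staggered fermions [14].

### B. Notation

Norms are Euclidean or spectral unless marked otherwise. Logarithms have base 2. The letter $C$ denotes absolute constants that may change between lines. We write $Q$ also for $Q\otimes I_k$. The unweighted Laplacian is $\mathcal L$, its second smallest eigenvalue is $\lambda_2(\mathcal L)$, and the maximum degree is $\Delta$.

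## II. Problem Setup and Applications

Let $G=(V,E)$ be connected, with $n\ge2$ nodes.

**Definition 1.** *A communication matrix of radius $r$ is a real $n\times n$ matrix $Q$ whose null space is $\mathrm{span}(\mathbf 1)$ and for which $Q_{ij}=0$ whenever $i$ and $j$ are more than $r$ hops apart. Its condition number is*
$$\kappa(Q)=\|Q\|\Big/\min_{x\perp\mathbf 1,\ \|x\|=1}\|Qx\|.$$

Let $\chi$ be the minimum of $\kappa$ over Laplacians with nonnegative link weights. Fix a minimizer $L$ with $\|L\|=1$ and weights $w_{ij}$. Its weighted degrees are at most 1, so $L\preceq\mathcal L$. Hence
$$1/\lambda_2(\mathcal L)\le\chi\le2\Delta/\lambda_2(\mathcal L).\tag{1}$$

The application is the problem of [1], namely minimizing
$$f(x)=\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E[F_i(x;\xi_i)],$$
over $\mathcal X\subset\mathbb R^k$. Node $i$ sees only samples of its own loss, possibly through function values alone. Least-squares estimation and multiclass SVM training are the examples in [1]. We denote a minimizer by $x^*$.

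## III. Algorithm Design: Choosing the Matrix

Let $D$ be the diagonal matrix of the degrees plus one. Substitute $A=D^{1/2}Q$ and $\nu=D^{1/2}p$ in the projected form of DS-ADMM, and use a constant stepsize. This gives Algorithm 1. The matrix used in [1] corresponds to $Q$ proportional to $\mathcal L$.

**Algorithm 1** DS-ADMM with a communication matrix $Q$, $\|Q\|=1$

1. Start all nodes at one point of $\mathcal X$. Set $\nu(0)=0$ and $c=1/(2\eta)$.
2. For $t=1,\dots,T$, form gradient estimates $\tilde g(t)$ and compute
$$\nu(t)=\nu(t-1)+cQx(t),$$
$$x(t+1)=\Pi_{\mathcal X^n}\big\{x(t)-\eta\big[\tilde g(t)+Q^T(\nu(t)+cQx(t))\big]\big\}.$$
3. Output $\bar x_i=\frac1T\sum_{t=1}^Tx_i(t)$.

We give two designs for $Q$. Both are prepared offline from the graph.

The first embeds an expander into $G$ along long paths. On each path we place positive and negative resistances that sum to one, so that the path acts as a single link. The remaining nodes compare their values with neighbors that lead toward this skeleton.

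The second groups nodes into clusters. The differences between neighboring cluster averages are stored in the zero-mean directions inside the clusters. This fits an incidence-type operator and its transpose into one $n\times n$ matrix.

## IV. Convergence Rates of DS-ADMM: A Preliminary Result

**Assumption 1.** *$\mathcal X$ is convex and compact with diameter at most $R$. Every $f_i$ is convex and $\beta$-Lipschitz.*

**Assumption 2.** *Conditionally on the past, $\mathbb E\|\tilde g_i(t)\|^2\le\Gamma^2$ and*
$$f_i(x_i(t))-f_i(x^*)\le\langle\mathbb E\tilde g_i(t),x_i(t)-x^*\rangle+\delta.$$

Suppose the sample losses are convex and $\beta$-Lipschitz near $\mathcal X$. Then stochastic subgradients give $\Gamma=\beta$ and $\delta=0$. The two-point estimator of [19] gives $\Gamma=O(\beta\sqrt k)$ with arbitrarily small $\delta$.

**Theorem 1.** *Let $\kappa=\kappa(Q)$ and $\eta=R/\sqrt{2T\Gamma^2+8\beta^2\kappa^2}$. Under Assumptions 1 and 2,*
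$$\frac1n\sum_{j=1}^n\mathbb E[f(\bar x_j)-f(x^*)]\le n\left(R\Gamma\sqrt{2/T}+\frac{3R\beta\kappa}{T}+\delta\right).$$

*Proof.* See Appendix A. □

**Remark 1.** *The time scale $\kappa$ is intrinsic to the iteration. Take zero losses and no constraint, and start along a slowest nonconstant singular direction. Its amplitude obeys $a_{t+1}=a_t-(a_t+\sum_{s\le t}a_s)/(2\kappa^2)$. If $a_1=1$, induction gives $1-t^2/(2\kappa^2)\le a_t\le1$ for $t\le\kappa$.*

The next result limits what a design can achieve.

**Proposition 1.** *Every communication matrix of radius $r$ has $\kappa(Q)=\Omega(\sqrt\chi)$. If it is symmetric and semidefinite, then $\kappa(Q)=\Omega(\chi)$. The constants depend only on $\Delta$ and $r$.*

*Proof.* Normalize $\|Q\|=1$, and let $x\perp\mathbf 1$ be a unit eigenvector for $\lambda_2(\mathcal L)$. Let $\mathcal E$ be the sum of $(x_i-x_j)^2$ over ordered pairs at most $r$ hops apart. Expanding along shortest paths gives $\mathcal E=O(\lambda_2(\mathcal L))$.

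We have $(Qx)_i=\sum_jQ_{ij}(x_j-x_i)$, and each row has norm at most 1. Thus $\|Qx\|^2\le\mathcal E$. If $Q$ is symmetric, then also $|x^TQx|=|\sum_{i<j}Q_{ij}(x_i-x_j)^2|\le\mathcal E$. Both claims follow from (1). □

## V. Convergence Rates of DS-ADMM: Results for Two Designs

Neither theorem in this section restricts the degrees.

### A. Matrices of Radius One

**Theorem 2.** *Every connected graph has a communication matrix of radius 1 with*
$$\kappa(Q)\le C\chi^{3/4}\log^{5/2}n.$$

*Proof.* See Appendix B. □

The exponent arises as follows, ignoring logarithms. The spectral gap provides paths of length $\sqrt\chi$ between all pairs of nodes, and two random such paths meet with probability at most $\chi/n$. So about $n/\chi$ of them can be kept apart. Each then serves about $\chi$ nodes, and the condition number is about $(\chi\cdot\sqrt\chi)^{1/2}$.

### B. Matrices of Bounded Radius

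**Theorem 3.** *There is an absolute constant $r_0$ such that every connected graph has a symmetric communication matrix of radius $r_0$ with $\kappa(Q)\le5\sqrt\chi$.*

*Proof.* See Appendix C. □

This proof is existential, and its value of $r_0$ is large. By Proposition 1, the order of the bound is optimal on each bounded-degree graph.

**Corollary 1.** *With the two-point estimator, Algorithm 1 has the network-free error $O(nR\beta\sqrt{k/T})$ once $T\ge\chi^{3/2}\log^5(n)/k$ for the first design, and once $T\ge\chi/k$ for the second.*

*Proof.* In Theorem 1 it suffices that $T\ge\kappa^2/(Ck)$ and that $\delta$ is small. □

For the best Laplacian, the corresponding threshold is $\chi^2/k$.

## VI. Two Examples with Optimal One-hop Matrices

### A. Networks with Relays

Call a node of degree at least three a *branch node*.

**Theorem 4.** *If no two branch nodes are adjacent, there is a symmetric communication matrix of radius 1 with $\kappa(Q)\le68\Delta\sqrt\chi$.*

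*Proof.* See Appendix D. □

This covers every network that has a relay node on each link, whatever its global shape.

### B. Tori

Fix $d\ge1$ and consider the torus $(\mathbb Z/m\mathbb Z)^d$ with even $m\ge4$. By (1), $\chi=\Theta(m^2)$.

**Theorem 5.** *This torus has a communication matrix of radius 1 with $\kappa(Q)=O(m)$. Every translation-invariant communication matrix of fixed radius has $\kappa(Q)=\Omega(m^{2d/(d+1)})$.*

*Proof.* See Appendix E. □

The second part uses the Diophantine mechanism behind the example in [10]. For $d\ge2$, an optimal matrix must therefore treat identical nodes differently.

## VII. Conclusion

One multiplier per node does not force the conditioning of a Laplacian. On every graph, the exponent of $\chi$ can be lowered to $3/4$ with one hop, up to logarithms, and to the optimal $1/2$ with boundedly many hops. Whether one hop always suffices for the exponent $1/2$ remains open.

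## Appendix

### A. Proof of Theorem 1

Write time as a subscript, and put $z=\mathbf 1\otimes x^*$ and $\Lambda=I/\eta-cQ^TQ$. Then $I/(2\eta)\preceq\Lambda\preceq I/\eta$. Define $\nu_{T+1}$ by the same recursion as the other multipliers. Since $\nu_t+cQx_t=\nu_{t+1}-cQ(x_{t+1}-x_t)$, the projection inequality gives
$$\langle\tilde g_t,x_{t+1}-z\rangle+\tfrac1c\langle\nu_{t+1},\nu_{t+1}-\nu_t\rangle\le\tfrac12\big(\|x_t-z\|_\Lambda^2-\|x_{t+1}-z\|_\Lambda^2-\|x_{t+1}-x_t\|_\Lambda^2\big).$$
Also $\langle\tilde g_t,x_t-x_{t+1}\rangle\le\eta\|\tilde g_t\|^2+\frac12\|x_{t+1}-x_t\|_\Lambda^2$.

Because $\nu_1=0$, the terms $\langle\nu_{t+1},\nu_{t+1}-\nu_t\rangle$ with $t<T$ sum to at least $\|\nu_T\|^2/2$. The term with $t=T$ is at least $-\|\nu_T\|^2/4$. Sum over $t$, and use $\nu_T=cTQ\bar x$, Assumption 2 and convexity:
$$\mathbb E\Big[\sum_if_i(\bar x_i)-f(x^*)+\frac{cT}4\|Q\bar x\|^2\Big]\le n\Big(\frac{R^2}{2\eta T}+\eta\Gamma^2+\delta\Big).$$
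By the Lipschitz property and Cauchy–Schwarz,
$$\frac1n\sum_jf(\bar x_j)-\sum_if_i(\bar x_i)\le\sqrt{2n}\,\beta\kappa\|Q\bar x\|\le\frac{cT}4\|Q\bar x\|^2+\frac{4n\eta\beta^2\kappa^2}T.$$
Add the two inequalities and substitute $\eta$. □

### B. Proof of Theorem 2

We first find short paths that rarely meet.

**Lemma 1.** *There are an integer $\ell\le C\sqrt\chi\log n$ and, for each ordered pair $(u,v)$, a distribution on simple $u$–$v$ paths with at most $\ell$ edges, with the following property. Let $p_z$ be the probability that $z$ lies on the path when $u,v$ are independent and uniform. Then*
$$\|p\|_\infty\le\ell^2/n,\qquad\|p\|_2^2\le\ell^2/n.$$

*Proof.* Let $\phi,\zeta\ge0$ be node weights, not both zero, and put $\omega=\phi+\zeta$. By the minimax theorem, it suffices to find paths with at most $\ell$ edges whose average $\omega$-weight is at most
$$\ell^2\|\phi\|_1/n+\ell\|\zeta\|_2/\sqrt n.\tag{2}$$

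For any map $g$ from $V$ to a Hilbert space, the gap of $L$ gives
$$\frac1{2n\chi}\sum_{u,v}\|g_u-g_v\|^2\le\sum_{ij\in E}w_{ij}\|g_i-g_j\|^2.\tag{3}$$

Given parameters $m$ and $t$, put $\tau=t^2\|\phi\|_1/m+t\|\zeta\|_2/\sqrt m$. Give edge $ij$ the length $\tau/t+\omega_i+\omega_j$, and let $\mathrm{dist}$ be the resulting metric. A path of length at most $\tau$ has at most $t$ edges. Summing over the edges that touch any fixed set of $m$ nodes gives
$$\sum w_{ij}\min\{\tau,\mathrm{dist}(i,j)\}^2\le3\Big(\frac{m\tau^2}{t^2}+\tau\|\phi\|_1+2\|\zeta\|_2^2\Big)\le\frac{12m\tau^2}{t^2}.\tag{4}$$

Bourgain's theorem [16] says that every $n$-point metric has a 1-Lipschitz embedding into Hilbert space that contracts distances by a factor of at most $C_B\log n$. Take $m=n$ and $t=t_0:=7C_B\sqrt\chi\log n$, and call the resulting radius $\tau_*$. Apply the theorem to $\min\{\tau_*,\mathrm{dist}\}$.

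If every ball of radius $\tau_*$ had fewer than $n/2$ nodes, the left side of (3) would be at least $n\tau_*^2/(4\chi C_B^2\log^2n)$. This contradicts (4). So some such ball $U_0$, with center $o$, has at least $n/2$ nodes.

Suppose $U_j\supseteq U_0$ misses $m_j\ge1$ nodes. Take $m=m_j$ and $t=t_1:=7\sqrt\chi$, with radius $\tau_j$ and the corresponding metric. Let $U_{j+1}$ consist of the nodes within $\tau_j$ of $U_j$. Apply (3) and (4) to $g=\min\{\tau_j,\mathrm{dist}(\cdot,U_j)\}$. We get
$$\frac{m_{j+1}\tau_j^2}{2\chi}\le\frac{12m_j\tau_j^2}{49\chi},$$
so $m_{j+1}\le m_j/2$. The process ends within $\log n$ steps.

Each node $u$ thus has a walk to $o$ with at most $\bar t=t_0+t_1\log n$ edges. Measuring each piece in its own metric, its length is at most $\tau_*+\sum_{j:u\notin U_j}\tau_j$. These lengths sum to at most
$$n\tau_*+\sum_jm_j\tau_j\le\bar t^{\,2}\|\phi\|_1+\bar t\sqrt n\|\zeta\|_2.$$
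Join distinct nodes through $o$ and erase loops. The $\omega$-weight of the resulting path is at most the sum of the two walk lengths. Trivial paths add only $\|\omega\|_1/n^2$ to the average. Hence (2) holds with $\ell=\lceil3\bar t\rceil$. □

Next we build the skeleton.

**Lemma 2.** *There are a subgraph $\Sigma$, which is a union of trees $\mathcal T_a$ with at most $C\ell$ nodes each, a matrix $K$ supported on $\Sigma$ with $K\mathbf 1=0$ and $\|K\|\le C$, and a number $M\le C\ell^2\log n$ such that:*

*(i) For every real vector $x$ on $\Sigma$, there is a number $\xi$ with*
$$\sum_a\max_{v\in\mathcal T_a}(x_v-\xi)^2\le C\ell\|Kx\|^2.$$

*(ii) Every node outside $\Sigma$ can send one unit of flow along simple paths that have at most $\ell$ edges and meet $\Sigma$ only at their last node. In total, at most $M$ units visit any node, and at most $M$ units end in any tree.*

*Proof.* There is an absolute $d_0$ such that, for every $h\ge2$, some graph $H$ on $h$ vertices has maximum degree at most $d_0$ and at least $|S|$ edges leaving each set with $|S|\le h/2$ (see [17]). Put
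$$\epsilon_0=1/(160d_0^4),\qquad h=\lfloor\epsilon_0n/\ell^2\rfloor.$$
If $h\le1$, take $\Sigma$ to be one node, $K=0$, $M=n$, and route along shortest paths. Assume now that $h\ge2$.

*Step 1: sampling.* Choose independent uniform nodes $z_a$ and $z_e$ of $G$ for all vertices $a$ and edges $e$ of $H$. For each incidence $a\in e$, draw a path $P_{ae}$ from $z_a$ to $z_e$ by Lemma 1, independently given the endpoints.

Call a set $X\subseteq V$ *light* if $\sum_{z\in X}p_z\le\ell^2/(\epsilon_0n)$. Call $a$ *bad* if some $P_{ae}$ is not light, or meets a path $P_{a'e'}$ with $a'\ne a$ and $e'\ne e$. The expected $p$-weight of a path is $\|p\|_2^2$. Two paths with $a'\ne a$ and $e'\ne e$ are independent, so they meet with probability at most $\|p\|_2^2$.

Thus $a$ is bad with probability at most $2d_0^2\epsilon_0$. With probability at least $3/4$, the set $Z$ of bad vertices satisfies $|Z|\le h/(20d_0^2)$.

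Let $\pi(X\mid z)$ be the probability that a path from a uniform node to $z$ meets $X$. With probability at least $3/4$,
$$\sum_a\pi(X\mid z_a)\le C\log n\tag{5}$$
for all singletons $X$ and all light paths $X=P_{a'e'}$. To see this for a path, condition on it and omit the term $a=a'$, which is at most 1. The other terms are independent, lie in $[0,1]$, and have total mean at most 1. Singletons are light and need no conditioning. Chernoff's inequality and a union bound over at most $2n$ sets give (5). Fix an outcome with both properties.

*Step 2: pruning.* Let $S$ be a largest subset of $V(H)\setminus Z$ that has $|S|\le h/2$ and sends at most $|S|/2$ edges to $W=V(H)\setminus(Z\cup S)$. Expansion gives $|S|\le|S|/2+d_0|Z|$. Hence $|S|\le h/10$ and $d_0(|S|+|Z|)\le0.15h$. In particular, $|W|\ge0.85h$.

Consider a nonempty $S'\subseteq W$ with $|S'|\le|W|/2$. If $|S'|+|S|\le h/2$, maximality of $S$ forces more than $|S'|/2$ edges from $S'$ to $W\setminus S'$. Otherwise $|S'|>0.4h$, and there are at least $|S'|-0.15h\ge|S'|/2$ such edges. By Cheeger's inequality, the Laplacian of $H[W]$ has gap at least $1/(8d_0)$.

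*Step 3: the trees.* For each edge $e=ab$ of $H[W]$, with its ends ordered arbitrarily, let $m_e$ be the first node of $P_{ae}$ that lies on $P_{be}$. Truncate both paths at $m_e$, so that they share only this node.

In the union of the truncated paths starting at $z_a$, take a minimal tree $\mathcal T_a$ containing $z_a$ and their endpoints. It has at most $d_0\ell$ edges and $d_0+1$ leaves. Since $W$ contains no bad vertex, $\mathcal T_a\cap\mathcal T_b=\{m_{ab}\}$ for adjacent $a,b$, other trees are disjoint, and no node lies in three trees. Their union $\Sigma$ has bounded degree.

Mark the nodes $z_a$ and $m_e$, and the branch nodes of each tree. Each tree has at most $2d_0$ marks. The marks cut $\Sigma$ into segments whose interior nodes have degree two. Let $L'$ be the unweighted Laplacian of the graph on the marks with one edge per segment.

This Laplacian has gap at least $1/C$. Indeed, let $\mathcal E_a$ be the part of $x^TL'x$ coming from $\mathcal T_a$. Every mark $v$ of that tree satisfies $(x_v-x_{z_a})^2\le2d_0\mathcal E_a$. Adjacent $a,b$ therefore satisfy $(x_{z_a}-x_{z_b})^2\le4d_0(\mathcal E_a+\mathcal E_b)$. The claim follows from the gap of $H[W]$.

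*Step 4: signed resistances.* On a segment $v_0,\dots,v_m$, set $\psi_0=0$ and $\psi_m=1$, and let the intermediate $\psi_j$ alternate between 2 and 3. Give its $j$th edge the resistance
$$\rho_j=\psi_j-\psi_{j-1}\in\{\pm1,\pm2\}.$$
Let $K$ be the Laplacian of $\Sigma$ with the signed weights $1/\rho_j$. Then $K\mathbf 1=0$ and $\|K\|\le C$.

Put $y=Kx$ and $J_j=(x_{v_{j-1}}-x_{v_j})/\rho_j$. At interior nodes, $y_{v_j}=J_{j+1}-J_j$. Summation by parts gives
$$x_{v_0}-x_{v_j}=\psi_jJ_j-\sum_{0<i<j}\psi_iy_{v_i}.$$
Let $\epsilon=\sum_{0<i<m}|y_{v_i}|$ and $\gamma=x_{v_0}-x_{v_m}$. The case $j=m$ gives $|J_m-\gamma|\le3\epsilon$. Hence, for all $j$,
$$|J_j-\gamma|\le4\epsilon,\qquad|x_{v_0}-x_{v_j}|\le3|\gamma|+15\epsilon.\tag{6}$$

By Cauchy–Schwarz, the sum of $\epsilon^2$ over all segments is at most $d_0\ell\|y\|^2$. At a mark $v$, the first bound in (6) shows that $|(L'x)_v-y_v|$ is at most four times the sum of $\epsilon$ over the incident segments. Thus $\|L'x\|^2\le C\ell\|y\|^2$.

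The gap of $L'$ now gives $\sum_{\text{marks}}(x_v-\xi)^2\le C\ell\|y\|^2$, where $\xi$ is the mean over the marks. The second bound in (6) yields (i).

*Step 5: the flow.* Each node outside $\Sigma$ chooses a uniform $a\in W$, follows a random path to $z_a$, and stops on reaching $\Sigma$. The total flow meeting a set $X$ is at most $\frac n{|W|}\sum_a\pi(X\mid z_a)$. Each tree is covered by at most $d_0$ light paths, so (5) gives (ii). □

It remains to turn this flow into one matrix row per node. A row cannot record where flow came from, and merging paths might create long detours. We prevent this by slightly amplifying the flow at every step.

Put $\theta=1+1/\ell$, and multiply the flow on the $j$th edge of every path by $\theta^{j-1}\le3$. For $v\notin\Sigma$, let $F_v$ be the resulting outflow and $P_{vw}$ the fraction of it sent to $w$. Then
$$F_v=1+\theta\sum_{u\notin\Sigma}F_uP_{uv},\qquad1\le F_v\le3\min\{M,n\}.\tag{7}$$
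The amplified inflow to any node or tree is at most $3M$. Define
$$(Qx)_v=\begin{cases}(Kx)_v,&v\in\Sigma,\\ \sqrt{F_v/M}\,\big(x_v-\sum_wP_{vw}x_w\big),&v\notin\Sigma.\end{cases}$$
This matrix has radius 1 and annihilates $\mathbf 1$. Jensen's inequality and the inflow bound give $\|Q\|^2\le\|K\|^2+12$.

View $P$ as a Markov chain absorbed in $\Sigma$, and let $P_0$ be its restriction to the other nodes. By (7), $F^TP_0\le\theta^{-1}F^T$ entrywise. From any starting node, the probability of surviving $t$ steps is therefore at most $F^TP_0^t\mathbf 1\le3n^2\theta^{-t}$. Hence $N=\sum_{t\ge0}P_0^t$ has row sums at most $C\ell\log n$.

Equation (7) also gives $\mathbf 1^T\le F^T(I-P_0)$, so $\mathbf 1^TN\le F^T$. Consequently the probabilities of absorption in a given tree, summed over all starting nodes outside $\Sigma$, total at most $3M$.

Given $x$, subtract the constant $\xi$ from Lemma 2(i). Put $s_v=x_v-(Px)_v$ for $v\notin\Sigma$. Then $x_v=(Ns)_v+\mathbb E_v[x_{\rm exit}]$, where $x_{\rm exit}$ is the value at the absorption node. Cauchy–Schwarz and Jensen's inequality give
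$$\sum_v(Ns)_v^2\le C\ell\log n\sum_vF_vs_v^2\le CM\ell\log n\,\|Qx\|^2,$$
$$\sum_v(\mathbb E_v[x_{\rm exit}])^2\le3M\sum_a\max_{\mathcal T_a}x^2\le CM\ell\|Qx\|^2.$$
Lemma 2(i) also gives $\sum_{v\in\Sigma}x_v^2\le C\ell^2\|Qx\|^2$.

Altogether, $\min_\xi\|x-\xi\mathbf 1\|^2\le C\ell^3\log^2n\,\|Qx\|^2$ for every $x$. So the null space is $\mathrm{span}(\mathbf 1)$, and
$$\kappa(Q)\le C\ell^{3/2}\log n\le C\chi^{3/4}\log^{5/2}n.\qquad\square$$

### C. Proof of Theorem 3

We use [15, Theorem 1.4] in the following scaled form. Let $v_i$ be independent, finitely supported random vectors with $\sum\mathbb Ev_iv_i^T=\alpha I$ and $\mathbb E\|v_i\|^2\le\epsilon$. Then some outcome satisfies $\|\sum v_iv_i^T\|\le(\sqrt\alpha+\sqrt\epsilon)^2$.

**Lemma 3.** *Let $s=2^{11}$, and let $\bar L$ be the Laplacian of a connected graph with positive weights. For each vertex $a$ there are zero-sum vectors $b_{a1},\dots,b_{as}$, supported on its closed neighborhood, such that*
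$$\tfrac12\bar L\preceq\sum_{a,l}b_{al}b_{al}^T\preceq\tfrac32\bar L.$$

*Proof.* Work on $\mathbf 1^\perp$. For an edge $e=ab$ of weight $w_e$, put $v_e=\sqrt{w_e}\,\bar L^{-1/2}(e_a-e_b)$. Then $\sum_ev_ev_e^T=I$. By Kirchhoff's formula [18], $\|v_e\|^2$ is the probability that $e$ lies in the weighted random spanning tree.

Root that tree at a fixed vertex. Let $\theta_{ae}$ be the probability that $e$ is the parent edge of $a$, given that $e$ is in the tree. The matrices $M_a=\sum_{e\ni a}\theta_{ae}v_ev_e^T$ sum to $I$, and each has trace at most 1.

For a large $j$, write each $M_a$ as a sum of $2^{j+1}$ terms $uu^T$ with $\|u\|^2\le2^{-j-1}$ and $u$ in its range. To do so, mix its scaled eigenvectors, padded with zeros, by an orthogonal Hadamard matrix.

We halve the number of vectors as follows, assuming that the sum of all their outer products is at most $\frac32I$. Pair the vectors belonging to each vertex. Rotate each pair $u,u'$ so that $u\perp u'$, preserving $uu^T+u'u'^T$.

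With independent signs, the stacked vectors $(u,\pm u')$ have squared norm at most $\epsilon=2^{-j}$. Their total covariance is block diagonal and at most $\frac32I$. Complete it to $\frac32I$ with short deterministic vectors. The sum of outer products is then
$$\tfrac32I+\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad X=\sum\pm uu'^T.$$
By [15], some choice of signs gives $\|X\|\le\sqrt{6\epsilon}+\epsilon$. Replace each pair by $u\pm u'$, which has squared norm at most $\epsilon$. The total changes by $X+X^T$.

Continue until each vertex has $s$ vectors. The accumulated change is at most
$$\sum_{j\ge11}2\big(\sqrt6\,2^{-j/2}+2^{-j}\big)<\tfrac12,$$
which also justifies the assumption at every stage. Multiply the final vectors by $\bar L^{1/2}$. Those belonging to $a$ become combinations of the vectors $e_a-e_b$ over its neighbors $b$. □

Choose a maximal set of centers in $G$ that are pairwise more than $2s$ hops apart, and assign each node to a nearest center. Every node is within $2s$ hops of its center. If there is only one cluster, use $Q=I-\mathbf{11}^T/n$. Otherwise each cluster contains the ball of radius $s$ about its center, and so has at least $s+1$ nodes.

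Let $Y$ have the cluster indicators as its columns. Let $\Pi=Y(Y^TY)^{-1}Y^T$ be the projection that averages within clusters. Apply Lemma 3 to the quotient Laplacian $\bar L=Y^TLY$. In each cluster $a$, choose orthonormal zero-sum vectors $\varphi_{a1},\dots,\varphi_{as}$, and define
$$B=\sum_{a,l}\varphi_{al}\,b_{al}^T(Y^TY)^{-1}Y^T.$$
Then $B=(I-\Pi)B\Pi$, $B\mathbf 1=0$, and
$$\tfrac12\Pi L\Pi\preceq B^TB\preceq\tfrac32\Pi L\Pi.$$
Put $\mu=(2\chi)^{-1/2}$. On $\mathrm{range}(\Pi)\cap\mathbf 1^\perp$, the singular values $\sigma$ of $B$ lie in $[\mu,\sqrt{3/2}]$.

Set
$$Q=B+B^T+\mu(I-\Pi).$$
Its entries join only equal or adjacent clusters, so its radius is at most $8s+1$. In the singular vectors of $B$, it splits into zero on $\mathrm{span}(\mathbf 1)$, blocks
$$\begin{pmatrix}0&\sigma\\\sigma&\mu\end{pmatrix},$$
and $\mu I$ on the remaining space. The eigenvalues of a block are $(\mu\pm\sqrt{\mu^2+4\sigma^2})/2$. Their absolute values lie between $(\sqrt5-1)\mu/2$ and $\sigma+\mu$. Therefore
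$$\kappa(Q)\le\frac{2(\sqrt{3\chi}+1)}{\sqrt5-1}\le5\sqrt\chi.\qquad\square$$

### D. Proof of Theorem 4

Mark the branch nodes, or one arbitrary node if there are none. Orient the edges so that every unmarked node has one incoming edge and at most one outgoing edge. Set $\psi=0$ at marks, and let $\psi$ alternate between 2 and 4 along each run of unmarked nodes.

With $\mu=\chi^{-1/2}$, give the edge $e=(v,w)$ the resistance $\rho_e=\mu+\psi_w-\psi_v$. Marks are not adjacent, so $|\rho_e|\ge1$. The Laplacian $Q$ with weights $1/\rho_e$ thus has $\|Q\|\le2\Delta$.

Let $y=Qx$ and $J_e=(x_v-x_w)/\rho_e$, so that $y$ is the net outflow of $J$. Put $u_v=x_v$ at marks and $u_v=x_v+\psi_vJ_{\mathrm{in}(v)}$ elsewhere, where $\mathrm{in}(v)$ is the incoming edge. Shift $x$ by a constant so that $u\perp\mathbf 1$. Substitution gives
$$u_v-u_w=\mu J_e-\psi_vy_v.$$
By (1), $\mu\|u\|\le\mu\|J\|+4\|y\|$. Multiplying the identity by $J_e$ and summing over edges gives
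$$\mu\|J\|^2\le\|y\|\|u\|+4\|y\|\|J\|\le5\|y\|\|J\|+4\|y\|^2/\mu.$$
Hence $\|J\|\le6\|y\|/\mu$, and $\|x\|\le\|u\|+4\|J\|\le34\|y\|/\mu$. □

### E. Proof of Theorem 5

Define
$$(S_ax)(v)=(-1)^{v_1+\dots+v_{a-1}}\big(x(v+e_a)-x(v-e_a)\big),\qquad S=\sum_{a=1}^dS_a.$$
The $S_a$ are skew-symmetric, annihilate $\mathbf 1$, and anticommute. So $S^TS$ has Fourier symbol $4\sum_a\sin^2\theta_a$, while $\mathcal L$ has symbol $4\sum_a\sin^2(\theta_a/2)$.

Let $\mu=\sin(\pi/m)$ and $Q=S+\mu\mathcal L$. Each nonzero frequency coordinate satisfies
$$16\sin^2(\theta_a/2)\big(\cos^2(\theta_a/2)+\mu^2\big)\ge8\mu^2.$$
Therefore $S^TS+4\mu^2\mathcal L\succeq8\mu^2I$ on $\mathbf 1^\perp$.

Take a unit $x\perp\mathbf 1$ and write $\|Qx\|=\epsilon\mu$. Skew-symmetry gives $x^T\mathcal Lx\le\epsilon$, and then $\|Sx\|\le\mu(\epsilon+2\sqrt{d\epsilon})$. Hence $8\le(\epsilon+2\sqrt{d\epsilon})^2+4\epsilon$. This bounds $\epsilon$ below in terms of $d$. Since $\|Q\|\le6d$, we obtain $\kappa(Q)=O(m)$.

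Now let $Q$ be translation-invariant, of fixed radius, with $\|Q\|=1$. Its singular values are the moduli of its symbol $q$. Since $Q$ is real and $q(0)=0$, there is a bounded real vector $b$ with
$$|q(\theta)|\le|\langle b,\theta\rangle|+O(\|\theta\|^2).$$
Put $h=\lfloor m^{1/(d+1)}\rfloor$. The pigeonhole principle on $\{0,\dots,h\}^d$ gives a nonzero integer vector $z$ with $\|z\|_\infty\le h$ and $|\langle b,z\rangle|=O(h^{1-d})$. At the nonzero frequency $2\pi z/m$,
$$|q|=O\big(h^{1-d}/m+h^2/m^2\big)=O\big(m^{-2d/(d+1)}\big).\qquad\square$$
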